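# LLM EVALUATION IN POLYNOMIAL TIME: A TIGHT $e/(e-1)$ FACTOR FOR PURE EXPLORATION UNDER TASK HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finding the LLM with the best task-averaged utility, with error probability $\delta$, when tasks arrive at random and each query reveals the multinomial logit winner among $K$ of $N$ models. Anonymous (2027) proved an almost-sure asymptotic bound of order $\log^{1+\varepsilon}(1/\delta)$, with a constant exponential in the parameter radius. The statistical optimum is $T^*\log(1/\delta)$, where $T^*$ is the Kullback–Leibler characteristic time, but the optimal design ranges over exponentially many comparison sets. We determine how closely a polynomial-time policy can approach this optimum. For every fixed $\varepsilon>0$, our policy runs in polynomial time per round and uses at most $(\frac{e}{e-1}+\varepsilon)T^*(\log(1/\delta)+\Xi\log(\Xi T^*))$ comparisons in expectation, for every $\delta$. Here $\Xi$ is polynomial in the dimension, the number of models and the radius, and does not depend on the tasks. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the factor $e/(e-1)$ cannot be lowered, even with three tasks. When $K$ or the radius is bounded, it improves to $1+\varepsilon$.

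## 1 INTRODUCTION

An arena-style platform shows the answers of several LLMs to an evaluator and records the winner. The platform chooses which models to show, but it does not choose the task on which they are judged. It must eventually name the model that is best on average, and each judgment has a cost.

Anonymous (2027) formalized this problem with a contextual multinomial logit (MNL) model and proposed the MULTI-FW algorithm. Their main result (Theorem 3 and Corollary S4 there) states that, for fixed $\varepsilon\in(0,1)$, almost surely

$$\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log^{1+\varepsilon}(1/\delta)}\le\max\Big\{8e^{6WD_X}T^*_{\mathcal D},\ (\kappa_{W,K}c_X)^{-\frac{1+\varepsilon}{1-\varepsilon}}\Big\}.\tag{1}$$

Here $W$ is the parameter radius, $D_X\le2$ is the feature diameter, $c_X$ is an eigenvalue assumed positive, and $\kappa_{W,K}=(1+(K-1)e^{2W})^{-2}$. The time $T^*_{\mathcal D}$ comes from a quadratic approximation of the Kullback–Leibler (KL) divergence.

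If computation is free, general results on sequential design already replace (1) by the optimal asymptotic rate $T^*\log(1/\delta)$; see Section 2. Both those policies and MULTI-FW, however, are specified through optimization over all $\binom NK$ comparison sets. We therefore ask:

*How few comparisons can a policy use if it must also run in polynomial time?*

There are three obstacles. First, the information in a comparison set is not additive over its members, and adding a model can reduce it. Second, one randomized set must be informative against all alternative parameters at once. Third, uniform exploration may need exponentially many rounds to reach the informative sets.

We address the first two with a capped relaxation of the KL divergence. Its fractional solutions can be rounded, without knowing the alternative, so as to keep almost a $1-1/e$ fraction of the information. For the third, we show that $\binom N2$ explicit sets dominate all others up to a polynomial factor.

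Our contributions are as follows.

(i) We give a polynomial-time $(1-1/e-\varepsilon)$-approximation of the exact KL design problem (Theorems 1 and 2).

(ii) We obtain a sample-complexity bound, valid in expectation for every $\delta$, with leading term $(\frac e{e-1}+\varepsilon)T^*\log(1/\delta)$ in polynomial time and $(1+\varepsilon)T^*\log(1/\delta)$ with enumeration (Theorem 3). Both versions remove the extra power of the logarithm, the exponential constants and the eigenvalue assumption from (1).

(iii) We prove that $e/(e-1)$ is optimal for polynomial-time policies unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4).

## 2 RELATED WORK AND OUR DISTINCTIONS

**Asymptotically optimal identification.** The max–min characterization of sample complexity is due to Chernoff (1959) and Garivier & Kaufmann (2016). Degenne et al. (2019) give finite-confidence bounds, and Russac et al. (2021) treat random subpopulations. Degenne & Serré (2026) identify the optimal first-order constant in general dominated models and show that it is $T^*$ on finite alphabets. Our model fits that framework if each map from tasks to comparison sets is one arm, so attaining $T^*$ asymptotically with unlimited computation is not new. For pairwise feedback, Goldberger & Rudi (2026) give an efficient asymptotically optimal policy, and Gharat et al. (2026) study best-LLM identification with costs.

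**Efficient exploration with combinatorial actions.** With semi-bandit feedback, efficiency and asymptotic optimality are compatible (Jourdan et al., 2021; Tzeng et al., 2023). There the information in a set is a sum over its elements. For MNL feedback, Gupta et al. (2021) study best-arm identification, and Lee & Oh (2026) develop tractable design methods for best-assortment identification. We know of no earlier constant-factor approximation of the MNL characteristic time for unrestricted $K$, nor of a matching hardness result.

**Techniques we build on.** Our cap is analogous to the spending restriction of Cole & Gkatzelis (2015). Comparison with a Poisson variable is standard for concave coverage (Barman et al., 2021), as is enumeration of heavy items for knapsack problems. Those results do not apply directly, because the KL divergence is a difference of terms that may almost cancel. Our estimator is the Online Newton Step (Hazan et al., 2007), analyzed through a Bernstein condition as in Koolen et al. (2016) and Wintenberger (2024). The stopping threshold follows the mixture argument of Lee et al. (2024). The hardness reduction starts from Feige (1998).

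## 3 PROBLEM FORMULATION

**Preference model.** We use the model of Anonymous (2027). There are $N$ LLMs, $J$ tasks with known probabilities $p_j>0$, and known features $x_{j,i}\in\mathbb R^d$ of norm at most one. Put $D_X:=\max_{j,i,l}\|x_{j,i}-x_{j,l}\|_2$. The unknown parameter $\theta$ lies in $\Theta:=B_2(0,W)$.

In round $t$, the learner sees an independent task $q_t\sim p$ and picks $S_t\in\mathcal S:=\{S\subseteq[N]:|S|=K\}$, where $2\le K\le N$. Given $q_t=j$ and $S_t=S$, the winner $Y_t$ equals $i\in S$ with probability

$$\rho_{j,S,i}(\theta):=\frac{\exp(x_{j,i}^\top\theta)}{\sum_{l\in S}\exp(x_{j,l}^\top\theta)}.$$

**Objective.** Let $\bar x_i:=\sum_jp_jx_{j,i}$. Let $\mathcal R_\Theta$ be the set of parameters at which $\bar x_i^\top\theta$ has a unique maximizer $i^*=i^*(\theta)$. A possibly randomized policy stops at time $\tau_\delta$ and names an LLM. It is $\delta$-correct if, for each $\theta\in\Theta$, it stops with a non-maximizer with probability at most $\delta$.

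**Conventions.** We write $L:=\log(1/\delta)$, $\alpha:=1-1/e$ and $M:=2+4W$. The accuracy parameter $\gamma>0$ is below a small absolute constant. The symbols $C$ and $O(\cdot)$ denote absolute constants. For running times, the data are rational and "size" is their encoding length.

## 4 INFORMATION-THEORETIC CHARACTERIZATION AND CAPPED RELAXATION

**The benchmark.** Let $\mathrm{KL}_{j,S}(\theta,\lambda)$ be the divergence between the winner distributions under $\theta$ and $\lambda$. For a design $w\in\Delta(\mathcal S)^J$, define

$$D(w;\theta,\lambda):=\sum_jp_j\sum_Sw_{j,S}\mathrm{KL}_{j,S}(\theta,\lambda),\qquad\Gamma_i(\theta):=\max_w\min_{\lambda\in\Lambda_i}D(w;\theta,\lambda),$$

where $\Lambda_i:=\{\lambda\in\Theta:\bar x_l^\top\lambda\ge\bar x_i^\top\lambda\text{ for some }l\ne i\}$. Note that $\Gamma_i(\theta)=0$ unless $i$ is the unique best LLM at $\theta$. For $\theta\in\mathcal R_\Theta$, put $\Gamma:=\Gamma_{i^*}(\theta)$ and $T^*:=1/\Gamma$.

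**Proposition 1 (Benchmark).** *For $\theta\in\mathcal R_\Theta$, the time $T^*$ is finite, and every $\delta$-correct policy has $\mathbb E_\theta\tau_\delta\ge T^*\log\frac1{4\delta}$. Moreover, $T^*\le(1+WD_X)T^*_{\mathcal D}$, with $T^*_{\mathcal D}$ as in (1).*

**A variational form.** Fix a task $j$, a reference parameter $\vartheta$ and an alternative $\lambda$. Put $a_i:=e^{x_{j,i}^\top\vartheta}$ and $b_i:=e^{x_{j,i}^\top\lambda}$, and call $a_i$ the weight of $i$. Abbreviate $\mathrm{KL}_S:=\mathrm{KL}_{j,S}(\vartheta,\lambda)$, and identify sets with their indicator vectors.

For $y\in\mathbb R_+^N$, let $A(y):=\sum_iy_ia_i$ and $B(y):=\sum_iy_ib_i$. With $\mathrm{kl}(a,b):=a\log(a/b)-a+b\ge0$, define

$$G(y):=\min_{s\in\mathbb R}\sum_iy_i\,\mathrm{kl}(a_i,e^sb_i).$$

This function is nonnegative and coordinatewise nondecreasing. For $y\ne0$, direct calculation gives

$$G(y)=\sum_iy_ia_i\log\frac{a_i}{b_i}+A(y)\log\frac{B(y)}{A(y)},\qquad\sum_iy_i\,\mathrm{kl}(a_i,e^sb_i)=G(y)+\mathrm{kl}\big(A(y),e^sB(y)\big).\tag{2}$$

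In particular, $\mathrm{KL}_S=G(S)/A(S)$.

**The cap.** At fractional $y$, the function $G$ overstates the attainable information, because it lets a model win more often than it is shown. For a cap $m\ge a$, we therefore define

$$\mathrm{kl}_m(a,b):=\int_a^b\big(\min\{v,m\}-a\big)\frac{dv}v,\qquad G_m(y):=\min_{s}\sum_iy_i\,\mathrm{kl}_m(a_i,e^sb_i),$$

where $y$ is supported on weights at most $m$. The function $\mathrm{kl}_m$ is nonnegative, convex and $m$-Lipschitz in $\log b$, and it equals $\mathrm{kl}$ when $b\le m$. The function $G_m$ is concave and positively homogeneous, hence superadditive. Also,

$$G_m(S)=G(S)\quad\text{whenever }A(S)\le m.\tag{3}$$

Indeed, at $e^s=A(S)/B(S)$ no cap is exceeded and the derivative in $s$ vanishes.

**Cells and rounding.** Let $0<\zeta\le\gamma^8$ and suppose $K\ge4/\zeta$. A *cell* consists of a cap $m=Ke^W(1-\gamma)^r$, for an integer $0\le r\le2W/\gamma$, and a set $H$ of at most $2/\zeta$ models of weight above $\zeta m/2$. Its polytope is

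$$\mathcal Y_{m,H}:=\Big\{y\in[0,1]^N:\ \sum_iy_i=K,\ \ (1-\gamma)m\le A(y)\le m,\ \ y_i=\mathbf 1\{i\in H\}\text{ if }a_i>\tfrac{\zeta m}2\Big\}.$$

We discard empty cells. Every $S\in\mathcal S$ lies in some cell, because $Ke^{-W}\le A(S)\le Ke^W$.

Given $y^0\in\mathcal Y_{m,H}$, the procedure $\mathrm{Round}(y^0)$ has three steps.

1. Select $H$, and select each $i\notin H$ independently with probability $(1-\gamma)y^0_i$.
2. If more than $K$ models are selected, return an arbitrary member of $\mathcal S$.
3. Otherwise, add the lightest unselected models until there are $K$, and return this set.

The procedure never looks at $b$.

**Theorem 1 (Oblivious rounding).** *For every cell, every $y^0\in\mathcal Y_{m,H}$ and every positive vector $b$,*

$$\mathbb E\,\mathrm{KL}_{\mathrm{Round}(y^0)}\ge(\alpha-C\gamma)\,G_m(y^0)/m.$$

*If the ratios $b_i/a_i$ are within a factor $\zeta^{-1/2}$ of one another, then $\alpha$ may be replaced by $1$.*

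The bound has no additive error, so it applies however small the divergence is. Maximizing the capped objective over mixtures of cells is a concave program, which yields the following result.

**Theorem 2 (Computing a design).** *Given $\vartheta\in\Theta$ and $\nu\in(0,1]$, one can construct a sampler for a design $v$ such that*

$$\min_{\lambda\in\Lambda_i}D(v;\vartheta,\lambda)\ge\varrho\,\Gamma_i(\vartheta)-\nu\quad\text{for all }i,\tag{4}$$

*in each of the following modes. Construction and sampling take the listed time, multiplied by $\mathrm{poly}(\mathrm{size},W,1/\nu)$.*

| Mode | $\varrho$ | Time factor |
|---|---|---|
| (a) | $\alpha-C\gamma$ | $N^{O(\gamma^{-8})}$ |
| (b) | $1-C\gamma$ | $N^{O(\gamma^{-8}+e^{8W})}$ |
| (c) | $1$ | $\binom NK^{O(1)}$ |

## 5 CAPROUND: TASK-AWARE ALLOCATION BY RELAXATION AND ROUNDING

**Exploration.** For each task, let $S_{il}$ consist of the pair $\{i,l\}$ and the $K-2$ lightest other models under $\vartheta$. The design $w^{\rm ex}(\vartheta)$ plays $S_{il}$ for a uniformly random pair.

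**Proposition 2 (Pair sets dominate).** *For all designs $w$ and all $\vartheta,\lambda\in\Theta$,*

$$D(w;\vartheta,\lambda)\le KN^2\,D(w^{\rm ex}(\vartheta);\vartheta,\lambda).$$

**Estimation.** Set $\theta_1=0$ and $V_0=W^{-2}I$. After round $t$, let $g_t:=-\nabla\log\rho_{q_t,S_t,Y_t}(\theta_t)$ and update

$$V_t=V_{t-1}+g_tg_t^\top,\qquad\theta_{t+1}=\arg\min_{\vartheta\in\Theta}\big\|\vartheta-\theta_t+2MV_t^{-1}g_t\big\|_{V_t}.\tag{5}$$

**Stopping.** Let $\mathcal L_t(\lambda):=\sum_{s\le t}\log\rho_{q_s,S_s,Y_s}(\lambda)$ and $Z_t(i):=\max_\Theta\mathcal L_t-\max_{\Lambda_i}\mathcal L_t$. Since $\Lambda_i$ is a union of $N-1$ convex sets, evaluating $Z_t(i)$ takes $N$ concave maximizations.

> **Algorithm 1: CAPROUND.** For $t=1,2,\dots$:
> 1. Obtain $v_t$ from Theorem 2 with $\vartheta=\theta_t$ and $\nu=t^{-2}$.
> 2. Observe $q_t$ and draw $S_t$ from block $q_t$ of $w_t:=(1-\gamma)v_t+\gamma w^{\rm ex}(\theta_t)$.
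> 3. Observe $Y_t$ and apply (5).
> 4. Compute each $Z_t(i)$ to within $1$. If a computed value is at least $L+2+d\log(Mt)$, stop and output that $i$.

## 6 THEORETICAL GUARANTEES

For fixed $\gamma$, the sampling rule does not involve $\delta$. We analyze it as if it ran forever.

**Estimation.** We measure estimation error directly in KL divergence, so no curvature constant appears. Put $\mathcal J_t:=D(w_t;\theta,\theta_t)+D(w_t;\theta_t,\theta)$.

**Proposition 3 (Cumulative estimation error).** *For every $n\ge1$, with probability at least $1-n^{-2}$, we have $\sum_{t\le n}\mathcal J_t\le CMd\log(Mn)$.*

**Evidence growth.** Proposition 2 transfers this control from the played designs to the unknown optimal design.

**Proposition 4 (Evidence growth).** *For $\theta\in\mathcal R_\Theta$ and every $n\ge1$, with probability at least $1-2n^{-2}$,*

$$Z_n(i^*)\ge(1-\gamma)^4\varrho\,\Gamma n-C\gamma^{-2}KN^2M^2d\log(Mn).$$

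**Theorem 3 (Sample complexity).** *Let $\varepsilon\in(0,1)$, let $\gamma$ be a sufficiently small absolute multiple of $\varepsilon$, and put $\Xi:=C\,dKN^2(1+W)^2/\varepsilon^2$. For every $\delta\in(0,1)$, CAPROUND is $\delta$-correct. For every $\theta\in\mathcal R_\Theta$,*

$$\mathbb E_\theta\tau_\delta\le c\,T^*\Big(\log\frac1\delta+\Xi\log(\Xi T^*)\Big),\qquad\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le c\,T^*\quad\text{a.s.}\tag{6}$$

*Here $c=\frac e{e-1}+\varepsilon$ in mode (a), and $c=1+\varepsilon$ in modes (b) and (c). Round $t$ takes time $\mathrm{poly}(\mathrm{size},W,L,t)$ multiplied by the factor in Theorem 2.*

By Proposition 1, every mode strengthens (1). The exponent falls to one, and the coefficient $8e^{6WD_X}$ of $T^*_{\mathcal D}$ falls to at most $c(1+WD_X)$. The tasks and features enter (6) only through $T^*$ and $d$. Taking $\varepsilon=L^{-1/3}$ in mode (c) recovers $\mathbb E_\theta\tau_\delta/L\to T^*$.

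**Optimality among efficient policies.** Mode (a) is polynomial for unrestricted $K$ and $W$, and its constant is the best possible.

**Theorem 4 (Computational lower bound).** *Fix $c<e/(e-1)$ and $\mu\in(0,1]$. Suppose a randomized algorithm is $\delta$-correct on all instances with three equally likely tasks, and spends time $\mathrm{poly}(\mathrm{size},W,L,t)$ in round $t$. Suppose also that, for all $\delta\le1/e$ and $\theta\in\mathcal R_\Theta$,*

$$\mathbb E_\theta\tau_\delta\le c\,T^*L+\mathrm{poly}(\mathrm{size},W,T^*)\,L^{1-\mu}.$$

*Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Modes (b) and (c) show that such a gap requires both $K$ and $W$ to grow. Our optimality claim concerns the leading constant. We have not optimized $\Xi$ or the exponent $\gamma^{-8}$, and we make no claim about practical speed.

## A PROOFS FOR SECTION 4

### A.1 Likelihood-Ratio Moments and Proof of Proposition 1

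**Lemma S1 (Moments and change of reference).** *Let $\eta:=\gamma/M$ and $\theta,\vartheta,\lambda\in\Theta$. For fixed $j,S$, the variable $f:=\log(\rho_{j,S,Y}(\theta)/\rho_{j,S,Y}(\lambda))$ satisfies $|f|\le M-2$ and*

$$\mathbb E_\theta f^2\le M\,\mathrm{KL}_{j,S}(\theta,\lambda),\qquad\mathbb E_\theta e^{-\eta f}\le1-\eta(1-\gamma)\mathrm{KL}_{j,S}(\theta,\lambda).\tag{7}$$

*For every design $w$,*

$$D(w;\theta,\lambda)\ge(1-\gamma)D(w;\vartheta,\lambda)-\eta^{-1}D(w;\theta,\vartheta).\tag{8}$$

*These statements also hold with $M$ replaced by $2+2WD_X$.*

*Proof.* Put $z_i=x_{j,i}^\top(\theta-\lambda)$. Then $f=z_Y+\log\mathbb E_\theta e^{-z_Y}$, so $|f|\le2WD_X$.

Let $\phi(u)=e^{-u}-1+u$, so that $\mathbb E_\theta\phi(f)=\mathrm{KL}_{j,S}(\theta,\lambda)$. The ratio $\phi(u)/u^2=\int_0^1(1-s)e^{-su}ds$ is decreasing and equals $1/2$ at zero. For $u\ge0$ it is at least $1/(2+u)$, because $e^{-u}\ge(2-u)/(2+u)$. Treating the two signs separately, we get for all $u\le M-2$

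$$u^2\le M\phi(u),\qquad\phi(\eta u)\le\tfrac12\eta^2M\phi(u).$$

Since $e^{-\eta f}=1-\eta f+\phi(\eta f)$, this proves (7).

For (8), let $f'$ be the log-likelihood ratio of $\vartheta$ to $\lambda$. Then $\mathrm{KL}_{j,S}(\theta,\lambda)\ge\mathbb E_\theta f'$. The Donsker–Varadhan inequality gives

$$-\eta\,\mathbb E_\theta f'\le\mathrm{KL}_{j,S}(\theta,\vartheta)+\log\mathbb E_\vartheta e^{-\eta f'}.$$

Apply (7) to the last term and average over $(j,S)$. □

*Proof of Proposition 1.* Let $w$ be uniform. If $D(w;\theta,\lambda)=0$, then $\theta$ and $\lambda$ give the same utility differences in every task, so $\lambda\notin\Lambda_{i^*}$. Compactness gives $\Gamma>0$.

Call $\lambda$ a strict alternative if $i^*$ is not a maximizer at $\lambda$. Strict alternatives are dense in $\Lambda_{i^*}$, as one sees by replacing $\lambda$ with $(1-s)\lambda-s\theta$. Assume $\mathbb E_\theta\tau_\delta<\infty$, and let $N_{j,S}$ count the plays of $(j,S)$ up to stopping. The standard change-of-measure inequality (Anonymous, 2027, Appendix A.1) states that

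$$\sum_{j,S}\mathbb E_\theta[N_{j,S}]\,\mathrm{KL}_{j,S}(\theta,\lambda)\ge\log\tfrac1{4\delta}$$

for every strict alternative. By Wald's identity, the left side equals $\mathbb E_\theta[\tau_\delta]D(w;\theta,\lambda)$ for a design $w$ that does not depend on $\lambda$. The lower bound follows.

Finally, $1/T^*_{\mathcal D}$ is defined like $\Gamma$, with $\frac12\mathrm{Var}_\theta(z_Y)$ in place of the divergence and with strict alternatives drawn from a set $\mathcal D\supseteq\Theta$. Lemma S1 gives $\frac12\mathrm{Var}_\theta(z_Y)\le(1+WD_X)\mathrm{KL}_{j,S}(\theta,\lambda)$, which proves the comparison. □

### A.2 A Logarithmic Coverage Inequality

**Lemma S2.** *Let $X=\sum_ib_i\xi_i$, where $b_i>0$ and the $\xi_i\sim\mathrm{Bernoulli}(y_i)$ are independent. Suppose $\sigma:=\sum_iy_i\min\{b_i,1\}<1$. Put $\beta=1-\sigma$, $\ell=\log(1/\beta)$ and $u_i=\log_+b_i$. Then*

$$\mathbb E\log(1+X/\beta)\ge\alpha\Big(\ell+\sum_iy_iu_i\Big).$$

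*Proof.* We may assume $\sigma>0$.

**Step 1: Reduction to one Poisson variable.** Let $Q_i=y_i\min\{b_i,1\}$ and $\Pi\sim\mathrm{Poisson}(\sigma)$. For $t>0$, concavity gives $1-e^{-tb_i}\ge\min\{b_i,1\}(1-e^{-te^{u_i}})$. Independence and Jensen's inequality then give

$$\mathbb Ee^{-tX}\le\exp\Big(-\sum_iQ_i\big(1-e^{-te^{u_i}}\big)\Big)\le\sum_i\frac{Q_i}\sigma\,\mathbb Ee^{-te^{u_i}\Pi}.$$

Since $\log(1+x/\beta)=\int_0^\infty e^{-\beta t}(1-e^{-tx})\,dt/t$, it follows that

$$\mathbb E\log(1+X/\beta)\ge\sum_i\frac{Q_i}\sigma\,\mathbb E\log(1+e^{u_i}\Pi/\beta).$$

As $Q_iu_i=y_iu_i$, it suffices to prove, for $u\ge0$,

$$\mathbb E\log(1+e^u\Pi/\beta)\ge\alpha(\sigma u+\ell).\tag{9}$$

**Step 2: Linearization.** Let $r=\alpha\sigma/(1-e^{-\sigma})\in(0,1)$, and let $h$ be the binary entropy in nats. Weighted AM–GM gives $\log(1+x)\ge r\log x+h(r)$. Apply this on $\{\Pi\ge1\}$, together with $\log\Pi\ge(\log2)\mathbf 1\{\Pi\ge2\}$. The left side of (9) is then at least $\alpha\sigma(u+\ell+\Psi)$, where

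$$\Psi:=\frac{h(r)}r+(\log2)\Big(1-\frac\sigma{e^\sigma-1}\Big).$$

It remains to show $\Psi\ge\beta\ell/\sigma$.

**Step 3: The scalar inequality.** We have $\log2-h(\frac{1+x}2)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\log2$, which is the known bound $h(r)\ge4(\log2)r(1-r)$. Also, $x\coth x\le1+x^2/3$ gives

$$\frac\sigma{1-e^{-\sigma}}\le1+\frac\sigma2+\frac{\sigma^2}{12},\qquad\frac\sigma{e^\sigma-1}\le1-\frac\sigma2+\frac{\sigma^2}{12}.$$

Hence

$$\Psi\ge(\log2)\Big[\frac4e-\Big(2\alpha-\frac12\Big)\sigma-\frac{4\alpha+1}{12}\sigma^2\Big]\ge1.0199-0.5298\sigma-0.2039\sigma^2.$$

On the other side,

$$\frac{\beta\ell}\sigma=1-\sum_{k\ge1}\frac{\sigma^k}{k(k+1)}\le1-\frac\sigma2-\frac{\sigma^2}6-\frac{\sigma^3}{12}.$$

Thus $\Psi-\beta\ell/\sigma$ is at least

$$0.0199-0.0298\sigma-0.04\sigma^2+0.08\sigma^3=0.08\big(\sigma-\tfrac12\big)^2\big(\sigma+\tfrac12\big)+0.0099-0.0098\sigma>0.\qquad\square$$

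### A.3 Proof of Theorem 1: Oblivious Rounding

**Step 1: Normalization.** Let $y_i=1$ on $H$ and $y_i=(1-\gamma)y_i^0$ elsewhere. Let $\xi$ be the independent selection made by Round, so $\mathbb E\xi=y$. Sums in Steps 1–4 run over the support of $y$. Call $i$ *fractional* if $0<y_i<1$.

Both sides of the theorem are invariant under scaling $b$, and under scaling $(a,m)$ jointly. Scale so that $A(y)=1$. Then $1\le m\le(1-\gamma)^{-2}\le2$, and fractional models have $a_i\le\zeta$. Since $\sum_iy_i>1$, we can also scale $b$ so that

$$\sum_iy_i\bar b_i=1,\qquad\bar b_i:=\min\{b_i,1\}.$$

The support has at least two elements, so $a_i<1$ and $b_i<1$ on $H$.

Define probability vectors $P_i=y_ia_i$ and $Q_i=y_i\bar b_i$. Put $u_i=\log_+b_i$, $f_i=\mathrm{kl}(a_i,\bar b_i)+u_i$, and

$$\Delta=\mathrm{KL}(P\|Q),\qquad U=\sum_iy_iu_i,\qquad I=\sum_iy_if_i=\Delta+U.$$

For any cap $m'\ge1$, the Lipschitz property gives $\mathrm{kl}_{m'}(a_i,b_i)\le m'f_i$. With (3), this yields

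$$\frac{G_m(y^0)}m\le\frac I{1-\gamma},\qquad G(\xi)\le\max\{1,A(\xi)\}\sum_i\xi_if_i.\tag{10}$$

Steps 2–4 prove that

$$\mathbb EG(\xi)\ge(\alpha-O(\gamma))\,I.\tag{11}$$

**Step 2: Peeling.** Let $\mathcal K$ initially be the support. While $Q(\mathcal K)\ge e^{-1/\gamma^2}$ and some fractional $i\in\mathcal K$ has $\bar b_i>\sqrt\zeta\,Q(\mathcal K)$, remove one such $i$. At each removal,

$$P_i\le\frac{\zeta Q_i}{\bar b_i}\le\sqrt\zeta\,\frac{Q_i}{Q(\mathcal K)}\le\sqrt\zeta\,\log\frac{Q(\mathcal K)}{Q(\mathcal K)-Q_i}.\tag{12}$$

At termination, let $\mathcal B$ be the removed set. Put $\beta=Q(\mathcal K)$, $\ell=\log(1/\beta)$ and $\pi=P(\mathcal B)$. A subscript $\mathcal K$ or $\mathcal B$ denotes restriction of a vector.

**Step 3: The case $\beta\ge e^{-1/\gamma^2}$.** Summing (12) gives $\pi\le\sqrt\zeta\,\ell\le\gamma^2$. Every fractional $i\in\mathcal K$ has $b_i\le\sqrt\zeta\beta$, so $u_i=0$ on $\mathcal K$. Every $i\in\mathcal B$ has $a_i/\bar b_i\le1/\beta$. By (2),

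$$\Delta\le G(y_{\mathcal K})+(1-\pi)\log\frac{1-\pi}\beta+\pi\ell\le G(y_{\mathcal K})+\ell.\tag{13}$$

*The retained models.* Put $b'_i=(1-\pi)b_i/\beta$, $A'=A(\xi_{\mathcal K})$ and $B'=\sum_{i\in\mathcal K}\xi_ib'_i$. Both sums have mean $1-\pi$ and variance at most $\sqrt\zeta\le\gamma^4$. Conditioning on one event $\xi_i=1$ moves their means by at most $\gamma^4$ and does not increase their variances. By Chebyshev's inequality, the event

$$\mathcal E=\{|A'-1|\le\gamma,\ |B'-1|\le\gamma\}$$

has probability $1-O(\gamma)$, both unconditionally and given any $\xi_i=1$.

By (2),

$$G(y_{\mathcal K})=\sum_{\mathcal K}y_i\,\mathrm{kl}(a_i,b'_i),\qquad G(\xi_{\mathcal K})=\sum_{\mathcal K}\xi_i\,\mathrm{kl}(a_i,b'_i)-\mathrm{kl}(A',B').$$

Taylor's theorem gives $\frac{(a-b)^2}{2\max\{a,b\}}\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}}$. Therefore

$$\mathbb E[\mathrm{kl}(A',B');\mathcal E]\le\mathbb E(A'-B')^2\le\sum_{i\in\mathcal K\text{ fractional}}y_i(a_i-b'_i)^2\le2\sqrt\zeta\,G(y_{\mathcal K}).$$

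Combining this with the conditional probability bound gives

$$\mathbb E[G(\xi_{\mathcal K});\mathcal E]\ge(1-O(\gamma))\,G(y_{\mathcal K}).\tag{14}$$

*The removed models.* Let $X=B(\xi_{\mathcal B})$, which is independent of $\mathcal E$. From $\mathrm{kl}(a,\gamma b)\ge0$ we get $\mathrm{kl}(a,b)\ge(1-\gamma)b-a\log(1/\gamma)$. In the definition of $G(\xi)$, apply this bound on $\mathcal B$ and apply (2) on $\mathcal K$. Minimizing over $s$ then gives, on $\mathcal E$,

$$G(\xi)\ge G(\xi_{\mathcal K})+A'\log\Big(1+\frac{(1-\gamma)X}{B(\xi_{\mathcal K})}\Big)-A(\xi_{\mathcal B})\log\frac1\gamma.$$

On $\mathcal E$ we have $B(\xi_{\mathcal K})\le(1+O(\gamma))\beta$. By concavity, the middle term is therefore at least $(1-O(\gamma))\log(1+X/\beta)$. The subtracted term has expectation $\pi\log(1/\gamma)\le\gamma\ell$. Since $G\ge0$ off $\mathcal E$, Lemma S2 and (14) give

$$\mathbb EG(\xi)\ge(1-O(\gamma))\,G(y_{\mathcal K})+(\alpha-O(\gamma))(\ell+U).\tag{15}$$

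With (13), this proves (11).

*Bounded ratios.* Some $i$ in the support has $\bar b_i\le a_i<1$, and hence $b_i\le a_i$. Under the theorem's additional hypothesis, every fractional $l$ then has $b_l\le\zeta^{-1/2}a_l\le\sqrt\zeta$. Nothing is removed, so $\ell=U=0$. Now (13) and (15) give (11) with $1$ in place of $\alpha$.

**Step 4: The case $\beta<e^{-1/\gamma^2}$.** Sum (12) over all removals except the last, which has $P_i\le\zeta$. This gives $\pi\le\gamma^2+\zeta\le1/2$. By data processing,

$$\Delta\ge(1-\pi)\ell-\log2\ge\frac1{2\gamma^2}-\log2.$$

Additive errors of order $\log(1/\gamma)$ are therefore $O(\gamma)I$.

Write $A=A(\xi)$, $B=B(\xi)$ and $\mathcal E'=\{B\ge\gamma^2\}$. With $t=\log(1/\gamma)$, Markov's inequality gives

$$\mathbb P(B<\gamma^2)\le\exp\Big(t\gamma^2-\sum_iy_i(1-e^{-t\bar b_i})\Big)\le\exp\big(t\gamma^2-(1-e^{-t})\big)\le e^{-1+2\gamma}.$$

Forcing $\xi_i=1$ can only increase $B$. Hence $\mathbb P(\mathcal E'\mid\xi_i=1)\ge\alpha-O(\gamma)$ for every $i$. For the same reason,

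$$\mathbb E[A\log_+B]=\sum_iP_i\,\mathbb E[\log_+B\mid\xi_i=1]\ge\mathbb E\max_i\xi_iu_i\ge\int_0^\infty\Big(1-e^{-\sum_{i:u_i>v}y_i}\Big)dv\ge\alpha U.$$

The last step uses $\sum_{i:u_i>0}y_i\le1$ and $1-e^{-x}\ge\alpha x$ on $[0,1]$.

We also have the pointwise bound

$$G(\xi)\ge\mathbf 1_{\mathcal E'}\sum_i\xi_i\,\mathrm{kl}(a_i,\bar b_i)+A\log_+B-\zeta\sum_i\xi_iu_i-\sum_i\xi_i\bar b_i-2A\log\frac1\gamma-A^2.$$

On $\mathcal E'$ it follows from the first identity in (2), and off $\mathcal E'$ its right side is nonpositive. Taking expectations and using $\mathbb EA^2\le2$ gives

$$\mathbb EG(\xi)\ge(\alpha-O(\gamma))\Delta+(\alpha-\zeta)U-3-2\log(1/\gamma).$$

This proves (11) in the second case.

**Step 5: Restoring the cardinality.** For a vector $z$, let $n_v(z)=\sum_{i:a_i>v}z_i$, so that $A(z)=\int_0^\infty n_v(z)\,dv$. Define

$$F=\int_0^\infty\big(n_v(\xi)-n_v(y)\big)_+dv.$$

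The integrand vanishes for $v\ge\zeta$, and $\mathrm{Var}\,n_v(\xi)\le n_v(y)$. By Cauchy–Schwarz, $\mathbb EF\le\int_0^\zeta\sqrt{n_v(y)}\,dv\le\sqrt\zeta$. Forcing $\xi_i=1$, for $i$ in the support, adds at most $\zeta$ to $F$. Also $A(\xi)\le1+F$.

Since $|H|\le K/2$, the count $|\xi|$ given $\xi_i=1$ has mean at most $K-\gamma K/2+1\le K-\gamma K/4$ and variance at most $K$. Let $\mathcal N=\{|\xi|>K\}\cup\{F>\gamma\}$. The inequalities of Chebyshev and Markov give $\mathbb E[(1+F)\mathbf 1_{\mathcal N}\mid\xi_i=1]=O(\gamma)$. By (10),

$$\mathbb E[G(\xi);\mathcal N]=O(\gamma)\,I.\tag{16}$$

Off $\mathcal N$, let $S\supseteq\xi$ be the padded set. If padding adds no model of weight above $v$, then $n_v(S)=n_v(\xi)$. Otherwise $S$ contains every model of weight at most $v$, so

$$n_v(S)=K-|\{i:a_i\le v\}|\le n_v(y^0).$$

Integrating gives $A(S)\le A(y^0)+F\le m+\gamma=1+O(\gamma)$. Since $G$ is nondecreasing, $\mathrm{KL}_S\ge(1-O(\gamma))G(\xi)$ off $\mathcal N$. Combining (10), (11) and (16) proves both claims of the theorem. □

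### A.4 Proof of Theorem 2: Computing a Design

Only the unique best index $i$ at $\vartheta$ can have $\Gamma_i(\vartheta)>0$. If there is no such index, any design works.

Take $\zeta=\gamma^8$ in mode (a) and $\zeta=\min\{\gamma^8,e^{-8W}\}$ in mode (b). Suppose first that $K\ge4/\zeta$.

**The program.** For each task $j$ and each of its cells $\chi$, introduce a weight $\omega_{j,\chi}\ge0$ and a vector $z_{j,\chi}\in\omega_{j,\chi}\mathcal Y_\chi$. Require $\sum_\chi\omega_{j,\chi}=1$. These constraints define a polytope of description size $J(1+W/\gamma)N^{O(1/\zeta)}$. On it, maximize

$$\Phi(z):=\min_{\lambda\in\Lambda_i}\sum_jp_j\sum_\chi\frac{G_{m_\chi}(z_{j,\chi})}{m_\chi},$$

where each term uses the vectors $a,b$ of task $j$.

Given a design $w$, assign each set to a cell containing it. Let $\omega_{j,\chi}$ and $z_{j,\chi}$ be the sums of $w_{j,S}$ and $w_{j,S}\mathbf 1_S$ over the sets assigned to $\chi$. By (3), $G_m(S)/m\ge(1-\gamma)\mathrm{KL}_S$ within a cell. Superadditivity therefore gives $\max\Phi\ge(1-\gamma)\Gamma_i(\vartheta)$.

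**Solving it.** Since $|\log(b_l/a_l)|\le2W$, each scalar $s$ in $G_m$ may be restricted to $[-2W,2W]$. Thus $\Phi$ is a minimum of linear functions of $z$ with coefficients in $[0,4W]$.

For fixed $z$, the objective is jointly convex and $O(K)$-Lipschitz in $\lambda$ and the scalars $s$. Its domain is a union of $N-1$ products of a half-ball with a box. Projected subgradient descent finds a $\nu/2$-minimizer in polynomial time, and the corresponding coefficients form a $\nu/2$-supergradient of $\Phi$. Projected supergradient ascent then finds a $\nu$-maximizer of $\Phi$ in polynomially many steps. Each projection onto the polytope is a convex quadratic program.

**Sampling.** On task $j$, draw $\chi$ with probability $\omega_{j,\chi}$ and return $\mathrm{Round}(z_{j,\chi}/\omega_{j,\chi})$. Theorem 1 and homogeneity give $D(v;\vartheta,\lambda)\ge(\alpha-C\gamma)\Phi(z)$ for all $\lambda\in\Lambda_i$, which proves (4). In mode (b), the ratios $b_l/a_l$ are within a factor $e^{4W}\le\zeta^{-1/2}$, so $\alpha$ becomes $1$.

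In mode (c), apply the same subgradient method directly to $\max_w\min_\lambda D(w;\vartheta,\lambda)$. Do this also in modes (a) and (b) when $K<4/\zeta$, since then $\binom NK\le N^{4/\zeta}$. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Proposition 2: Pair Sets Dominate

Fix a task and $S\in\mathcal S$, and let $l$ be a heaviest member of $S$. Scale so that $a_l=b_l=1$, and put $m=A(S)\in[1,K]$. By (3) with $s=0$, and by (2),

$$G(S)\le\sum_{i\in S\setminus\{l\}}\mathrm{kl}_m(a_i,b_i),\qquad G(\{i,l\})=\int_{a_i}^{b_i}\frac{v-a_i}{1+v}\,\frac{dv}v.$$

The integrand defining $\mathrm{kl}_m(a_i,b_i)$ has the same sign as the integrand on the right. Their ratio is $(1+v)(\min\{v,m\}-a_i)/(v-a_i)$. It equals $1+v$ for $v\le m$ and decreases for $v>m$, so it is at most $1+m\le K+1$. By monotonicity of $G$,

$$G(S)\le(K+1)\sum_{i\in S\setminus\{l\}}G(S_{il}).$$

The set $S_{il}$ has the least total weight among $K$-sets containing $i$ and $l$, so $A(S_{il})\le A(S)$. Hence

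$$\mathrm{KL}_S\le(K+1)\sum_{i\in S\setminus\{l\}}\mathrm{KL}_{S_{il}}\le(K+1)\binom N2\,\mathbb E_{S'\sim w^{\rm ex}}\mathrm{KL}_{S'}.$$

The constant is at most $KN^2$. Average over $S$ and over tasks. □

## C PROOFS FOR SECTION 6

### C.1 Proof of Proposition 3: Cumulative Estimation Error

Put $h_t=\theta_t-\theta$, $r_t=g_t^\top h_t$ and $X_t=r_t-r_t^2/(4M)$. The projection in (5) is nonexpansive in the $V_t$-norm, so

$$\|h_{t+1}\|_{V_t}^2\le\|h_t\|^2_{V_{t-1}}-4MX_t+4M^2\|g_t\|^2_{V_t^{-1}}.\tag{17}$$

We have $\|g_t\|_2\le2$ and $\|g_t\|^2_{V_t^{-1}}\le\log(\det V_t/\det V_{t-1})$. Summing (17) gives

$$\sum_{t\le n}X_t\le\frac1{4M}+Md\log(1+4W^2n).\tag{18}$$

Condition on the past and on $(q_t,S_t)$, and let $z_i=x_{q_t,i}^\top h_t$. Then $r_t=\mathbb E_{\theta_t}z_Y-z_{Y_t}$, so $|r_t|\le M$. Its conditional mean is

$$\mathsf j:=\mathrm{KL}_{q_t,S_t}(\theta,\theta_t)+\mathrm{KL}_{q_t,S_t}(\theta_t,\theta)\le M.$$

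By (7), its variance is at most $M\mathsf j$, so $\mathbb Er_t^2\le2M\mathsf j$. It follows that $\mathbb EX_t\ge\mathsf j/2$. Since $|X_t|\le\frac54|r_t|$, we also have $\mathbb EX_t^2\le4M\mathsf j$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives

$$\mathbb Ee^{-X_t/(16M)}\le1-\frac{\mathsf j}{64M}.$$

Averaging over $(q_t,S_t)$ replaces $\mathsf j$ by $\mathcal J_t$. Hence $\exp\big(\sum_{t\le n}(\mathcal J_t-4X_t)/(64M)\big)$ is a supermartingale. With probability at least $1-n^{-2}$, we get $\sum_{t\le n}\mathcal J_t\le4\sum_{t\le n}X_t+128M\log n$. Apply (18). □

### C.2 Proof of Proposition 4: Evidence Growth

**Step 1: Drift.** Let $w^*$ attain $\Gamma$. Apply (8) with the roles of $\theta$ and $\theta_t$ exchanged, then Proposition 2, and then $w_t\ge\gamma w^{\rm ex}(\theta_t)$:

$$\Gamma_{i^*}(\theta_t)\ge(1-\gamma)\Gamma-\eta^{-1}D(w^*;\theta_t,\theta)\ge(1-\gamma)\Gamma-\frac{KN^2}{\gamma\eta}D(w_t;\theta_t,\theta).$$

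For $\lambda\in\Lambda_{i^*}$, inequalities (8) and (4) give

$$D(w_t;\theta,\lambda)\ge(1-\gamma)^2\big(\varrho\,\Gamma_{i^*}(\theta_t)-t^{-2}\big)-\eta^{-1}D(w_t;\theta,\theta_t).$$

This holds even when $\theta_t$ has the wrong best LLM, because (4) covers every index. Combining the two displays,

$$D(w_t;\theta,\lambda)\ge(1-\gamma)^3\varrho\,\Gamma-t^{-2}-\gamma^{-2}KN^2M\mathcal J_t.\tag{19}$$

**Step 2: Uniform deviation.** Choose a $1/(2n)$-net of $\Lambda_{i^*}$, contained in $\Lambda_{i^*}$, with at most $(1+4Wn)^d\le(Mn)^d$ points. Averaging (7) over tasks and sets shows that, for each $\lambda$,

$$\mathbb E_\theta\exp\Big(\eta(1-\gamma)\sum_{t\le n}D(w_t;\theta,\lambda)-\eta\big(\mathcal L_n(\theta)-\mathcal L_n(\lambda)\big)\Big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ all net points satisfy

$$\mathcal L_n(\theta)-\mathcal L_n(\lambda)\ge(1-\gamma)\sum_{t\le n}D(w_t;\theta,\lambda)-3\eta^{-1}d\log(Mn).$$

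The function $\mathcal L_n$ is $2n$-Lipschitz, so $Z_n(i^*)$ is at least the minimum of the left side over the net, minus one. Insert (19) and apply Proposition 3. □

### C.3 Proof of Theorem 3: Sample Complexity

**Correctness.** Let $\mathcal M_t$ be the average of $e^{\mathcal L_t(\lambda)-\mathcal L_t(\theta)}$ over $\lambda$ uniform on $\Theta$. Under $\theta$, it is a nonnegative martingale of mean one.

Shrink $\Theta$ by the factor $1/(Mt)$ toward a maximizer of $\mathcal L_t$. The resulting set has relative volume $(Mt)^{-d}$, and on it $\mathcal L_t$ is within $4W/M\le1$ of its maximum. Hence

$$\max_\Theta\mathcal L_t-\mathcal L_t(\theta)\le\log\mathcal M_t+1+d\log(Mt).$$

If the policy stops with a wrong index $i$, then $\theta\in\Lambda_i$. The left side is then at least $Z_t(i)\ge L+1+d\log(Mt)$, so $\mathcal M_t\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

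**Stopping time.** Put $\Gamma'=(1-\gamma)^4\varrho\Gamma$ and $E_0=C\gamma^{-2}KN^2M^2d$, with $C$ large. On the event of Proposition 4, we have $\tau_\delta\le n$ whenever $\Gamma'n\ge L+E_0\log(Mn)$. Since $\log(Mn)\le\log\frac{ME_0}{\gamma\Gamma'}+\frac{\gamma\Gamma'n}{E_0}$, this condition holds for all

$$n\ge n_0:=\frac{T^*}{(1-\gamma)^5\varrho}\Big(L+E_0\log\frac{ME_0}{\gamma\Gamma'}\Big).$$

Thus $\mathbb E_\theta\tau_\delta\le n_0+1+\sum_{n\ge1}2n^{-2}\le n_0+5$.

Our choice of $\gamma$ gives $((1-\gamma)^5\varrho)^{-1}\le c$. Lemma S1 gives $T^*\ge1/M$, so the logarithm in $n_0$ is $O(\log(\Xi T^*))$ and the constant $5$ is absorbed. This proves the expectation bound.

The events of Proposition 4 do not depend on $\delta$. By Borel–Cantelli, almost surely they hold for all large $n$. Then $\tau_\delta\le\lceil n_0\rceil$ for all small $\delta$, which proves the almost-sure bound.

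**Running time and precision.** Theorem 2 covers the design. Update (5) and the stopping test are convex programs of polynomial size.

Polynomially many bits suffice throughout. Replacing the weights $a_i$ by rationals with relative error $\nu'$ changes every $\mathrm{KL}_S$ by $O(M\nu')$, uniformly in the alternative. Perturbing $v_t$ by $\nu'$ in total variation has the same effect on $D$. Both errors, and those of the subgradient methods, fit within the slack in (4). Dyadic exploration probabilities affect only absolute constants. Rounding $g_t$ and $\theta_{t+1}$ so that (17) holds up to $t^{-2}$ adds $O(1)$ to (18). □

### C.4 Proof of Theorem 4: Computational Lower Bound

We use Feige's theorem in the equal-size form of Ezra et al. (2024, Proposition 3.2). For every fixed $\kappa\in(0,1/e)$, given $k$ and sets $E_1,\dots,E_h\subseteq[n]$ of size $n/k$, it is NP-hard to distinguish the following cases.

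- **Yes:** some $k$ of the sets cover $[n]$.
- **No:** any $k$ of the sets cover at most $(\alpha+\kappa)n$ elements.

Fix a small rational $\kappa$. Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ exceeds any desired constant. Note that $k\le n$. By duplicating sets, we may also assume $h\ge n+k$.

**Step 1: The instance.** The LLMs are $0,1,\dots,h$, and $K=k+1$. A parameter is $\lambda=(s,v)\in\mathbb R\times\mathbb R^n$. We specify the features through the linear utilities $u_{j,i}(\lambda)$ and their task averages $\bar u_i(\lambda)$. Model $0$ has utility zero in every task. For $i\ge1$, with $i'=\min\{i,n\}$, let

$$\begin{aligned}u_{1,i}&=-s+\sum_{r\in E_i}v_r,&\qquad u_{2,i}&=u_{2,i-1}-n^4\big(v_{i'}+s/n^2\big),\\ \bar u_i&=v_{i'}-(1+\kappa)s,&\qquad u_{3,i}&=3\bar u_i-u_{1,i}-u_{2,i}.\end{aligned}$$

Task 1 encodes coverage, task 2 exposes negative coordinates of $v$, and task 3 fixes the averages.

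The true parameter is $\theta=(n^4,0)$, at which model $0$ is uniquely best. For $r\in[n]$, let $\lambda^r$ have $s=\log k$, $v_r=(1+\kappa)\log k+1$, and all other coordinates zero. At $\lambda^r$, model $r$ strictly beats model $0$.

All coefficients are rational and polynomially bounded. Let $Z$ be a polynomially bounded integer exceeding every feature norm. Divide the features by $Z$, multiply the parameters by $Z$, and set $W=Zn^4$. This gives a valid instance with the same utilities, and $\Theta$ contains $\theta$ and every $\lambda^r$. We keep the unscaled coordinates below.

**Step 2: Yes instances have a large information rate.** In task 1, play model $0$ with a cover. In task 2, play $\{r-1,\dots,r+k-1\}$ for a uniformly random $r\in[n]$. Play arbitrarily in task 3.

In each set played in tasks 1 and 2, the smallest index wins with probability at least $1-1/n$ under $\theta$. If $q$ is its winning probability under $\lambda$, data processing gives

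$$\mathrm{KL}\ge(1-1/n)\log(1/q)-\log2.\tag{20}$$

Let $\lambda\in\Lambda_0$. Suppose first that $v_r+s/n^2<-1/n$ for some $r$. Then $u_{2,r}-u_{2,r-1}>n^3$, so the $r$-th set of task 2 has $\log(1/q)\ge n^3$. Hence $3D(w;\theta,\lambda)\ge(n^3/2-1)/n\ge\log k$.

Otherwise, $v_r\ge-s_+/n^2-1/n$ for all $r$. Consider the set played in task 1.

- If $s\le(\log k)/(1+\kappa)$, then each of the $k$ covering models has utility at least $-(1+1/n)s_+-1$.
- If $s>(\log k)/(1+\kappa)$, choose $r$ with $v_r\ge(1+\kappa)s$, which exists because $\lambda\in\Lambda_0$. The model covering $r$ has utility at least $(\kappa-1/n)s-1$.

In both cases, $\log(1/q)\ge\frac\kappa{1+\kappa}\log k-2$. By (20),

$$\Gamma\ge\Gamma_{\rm yes}:=\frac{\kappa\log k}{3(1+\kappa)}-C.\tag{21}$$

**Step 3: No instances have a small information rate.** Under $\theta$ and under each $\lambda^r$, utilities decrease with the index in task 2 and increase with it in task 3. Consecutive gaps are at least $n^6-O(n^4)$ under $\theta$. Under $\lambda^r$, they lie between $1$ and $O(n^4\log n)$.

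In either task and for any $S$, the likelihood ratio of $\theta$ to $\lambda^r$ is therefore largest at the top model of $S$. That model has probability at least $1-1/e$ under $\lambda^r$. Hence $\mathrm{KL}_{j,S}(\theta,\lambda^r)\le1$ for $j=2,3$.

For task 1, let $n_r$ count the models $i\in S\setminus\{0\}$ with $r\in E_i$. If $0\in S$, bounding the divergence by the cross-entropy gives

$$\mathrm{KL}_{1,S}(\theta,\lambda^r)\le\log(2+e\,n_rk^\kappa)+ke^{-n^4}\log k.$$

If $0\notin S$, the winner is uniform under $\theta$, and

$$\mathrm{KL}_{1,S}(\theta,\lambda^r)\le\log\big(1+n_re^{v_r}/K\big)\le\log(1+e\,n_rk^\kappa).$$

Both bounds are at most $\kappa(\log k)\mathbf 1\{n_r>0\}+O(1+n_r)$. The average of $n_r$ over $r$ is at most $2$, and the fraction of $r$ with $n_r>0$ is at most $\alpha+\kappa+1/k$. Thus, for every design $w$,

$$\frac1n\sum_rD(w;\theta,\lambda^r)\le\Gamma_{\rm no}:=\frac{(\alpha+\kappa)\kappa\log k}3+C.\tag{22}$$

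**Step 4: Simulation.** As $k\to\infty$, the ratio $\Gamma_{\rm no}/\Gamma_{\rm yes}$ tends to $(\alpha+\kappa)(1+\kappa)$. Since $c\alpha<1$, we can take $\kappa$ small and $k$ large so that

$$c\,\Gamma_{\rm no}\le(1-\kappa)^3\Gamma_{\rm yes},\qquad\Gamma_{\rm yes},\Gamma_{\rm no}\ge1.$$

Let $L$ be a sufficiently large polynomial in the input size, and put $t_0=\lfloor(1-\kappa)L/\Gamma_{\rm no}\rfloor$. Simulate the assumed policy under $\theta$ for at most $t_0$ rounds. Accept on the event $\mathcal A$ that it stops and outputs $0$. Up to negligible total variation error, this takes polynomial time.

In the Yes case, (21) gives $T^*\le1/\Gamma_{\rm yes}\le1$. For our choice of $L$, the assumed bound gives $\mathbb E_\theta\tau_\delta\le(1-\kappa)t_0$. By Markov's inequality and correctness, $\mathbb P_\theta(\mathcal A)\ge\kappa-\delta\ge3\kappa/4$.

In the No case, let $\ell^r$ be the log-likelihood ratio of $\theta$ to $\lambda^r$ at time $\min\{\tau_\delta,t_0\}$. By (22), the average $n^{-1}\sum_r\ell^r$ is at most $(1-\kappa)L$ plus a stopped martingale of variance at most $16W^2t_0\le16W^2L$. Except with probability $64W^2/(\kappa^2L)$, some $r$ therefore has $\ell^r\le(1-\kappa/2)L$. For each $r$, change of measure and correctness give

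$$\mathbb P_\theta\big(\mathcal A,\ \ell^r\le(1-\kappa/2)L\big)\le e^{(1-\kappa/2)L}\,\mathbb P_{\lambda^r}(\mathcal A)\le e^{-\kappa L/2}.$$

Consequently, $\mathbb P_\theta(\mathcal A)\le64W^2/(\kappa^2L)+ne^{-\kappa L/2}\le\kappa/4$.

A constant number of independent simulations distinguishes the two cases with bounded error. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. □
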